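# What Thresholding Discards in Quantum Subspace Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum subspace diagonalization (QSD) regularizes a nearly singular $n\times n$ pair $(H,S)$ by removing the eigenvectors of the overlap matrix $S$ with eigenvalue at most $\epsilon$. This changes $S$ by at most $\epsilon$. We ask how much it changes the projected Hamiltonian $H$. Consider real-time QSD whose time step $\Delta t$ and spectral range $\Delta E$ have a fixed product below $2\pi$. For small $\epsilon$ and $n\ge\log^2(1/\epsilon)$, we prove that the change is $\mathcal O(\epsilon^{1-\alpha}\|S\|^\alpha/\Delta t)$, where
$$\alpha=\frac{\Delta t\,\Delta E}{4\pi},$$
and that this exponent is optimal in the worst case. In the same regime, $\alpha$ is the optimal exponent in the geometric mean inequality of Epperly, Lin, and Nakatsukasa, restricted to the retained eigenvalues. At the standard time step $\pi/\Delta E$ it equals $1/4$, the value they observed and left unexplained. The exponent also appears in the output. With noise below the threshold, each fixed moment of the computed spectral measure has error at most $\epsilon^{1-2\alpha}$ up to logarithms, and this is sharp for the second moment. Computing the weights from the middle basis vector instead of the first reduces the error to $\mathcal O(\epsilon)$.

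## 1. Introduction

QSD methods [11, 13] project a large Hermitian matrix onto a few states prepared by a quantum computer. These states are close to linearly dependent, and their inner products are measured with noise. The usual remedy is to discard the directions in which the overlap matrix is comparable to the noise.

This rule inspects only one of the two measured matrices. It is tempting to assume that the other is equally negligible in the discarded directions. We show that it need not be, and we determine the worst-case discrepancy up to logarithmic factors.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $e_0,\dots,e_{n-1}$ is the standard basis. We write $\mathcal P_k$ for the polynomials of degree at most $k$, and $\sigma$ for normalized arc length on the unit circle $z=e^{ix}$, $-\pi<x\le\pi$.

### 1.1. QSD and thresholding

Let $\widehat H$ be Hermitian with spectrum in $[-\Delta E/2,\Delta E/2]$, let $\varphi_0$ be a unit vector, and let $n\ge2$. With $\varphi_j=e^{ij\Delta t\widehat H}\varphi_0$, the *QSD pair* is
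$$H_{jk}=\varphi_j^*\widehat H\varphi_k,\qquad S_{jk}=\varphi_j^*\varphi_k,\qquad 0\le j,k<n.$$
The eigenvalues of $e^{i\Delta t\widehat H}$ lie on an arc covering the fraction
$$\theta:=\frac{\Delta t\,\Delta E}{2\pi}$$
of the circle.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_j$. Let $P_s$ be the spectral projector of $S$ for $[0,s]$. Thresholding at level $\epsilon$ restricts the pair to the range of $\Pi:=I-P_\epsilon$. Tildes mark the same objects for a Hermitian perturbation $(\widetilde H,\widetilde S)$.

### 1.2. The question and earlier work

Clearly $\|S-\Pi S\Pi\|\le\epsilon$. Our question is: *how large can $\|H-\Pi H\Pi\|$ be?*

For general pairs with bounded eigenvalues, the answer is of order $\sqrt{\epsilon\|S\|}$. This is shown by an example from [5]:
$$H=\begin{bmatrix}1&\sqrt\epsilon\\ \sqrt\epsilon&\epsilon\end{bmatrix},\qquad S=\begin{bmatrix}1&0\\0&\epsilon\end{bmatrix}.$$
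There is evidence that QSD pairs do better. The analysis of Epperly, Lin, and Nakatsukasa [5] rests on the hypothesis
$$|v_i^*Hv_j|\le\mu\,\min(\lambda_i,\lambda_j)^{1-\alpha}\max(\lambda_i,\lambda_j)^{\alpha}.\tag{1.1}$$
Cauchy–Schwarz gives (1.1) with $\alpha=1/2$, but their experiments indicated $\alpha=1/4$. They posed the explanation as an open problem. They also left open whether the factors $\epsilon^{-\alpha}$ and $n^3$ in their perturbation bound [5, Thm. 2.5] are needed for QSD pairs.

Later work has taken other routes. Kirby [7] avoids (1.1) and bounds the ground-state energy error from above, linearly in the noise. Kang and Whaley [6] improve the dimensional factor in a different step of the perturbation theory. De Vriendt et al. [4] rotate the pair before thresholding it. We know of no proof of (1.1) for QSD pairs with an exponent below $1/2$, and of no earlier result relating the exponent to the time step.

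The mechanism behind our answer is classical. By the Szegő–Kolmogorov formula [12], a stationary sequence whose spectrum fills a fraction $\theta$ of the circle, observed in white noise of variance $s$, is predictable from its infinite past with squared error of order $s^{1-\theta}$ (see, e.g., [10]). Harmonic measure governs numerical analytic continuation in a similar way [14]. Our task is to obtain such an estimate for a finite window, for every spectral measure, and between any two eigenvalue scales of $S$.

### 1.3. Overview and main results

In both statements below, $\theta\in(0,1)$ is fixed, $\Delta t=1$, $\epsilon$ is small, and $n\ge\log^2(1/\epsilon)$.

**Informal Theorem 1.1.** *Let $\alpha=\theta/2$. Every QSD pair satisfies (1.1) with $\mu=\mathcal O(1)$ whenever $\lambda_i,\lambda_j\ge\epsilon$, and*
$$\|H-\Pi H\Pi\|=\mathcal O(\epsilon^{1-\alpha}\|S\|^\alpha).$$
*Both claims fail for every smaller exponent.*

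The convergence theorem [5, Thm. 3.1], applied to the whole spectrum, prescribes $\Delta t=\pi/\Delta E$. Then $\theta=1/2$ and $\alpha=1/4$.

The Ritz values can also be combined with weights to approximate the spectral measure of $\varphi_0$. Quantum Krylov data are used in this way to compute dynamics [2] and, in a unitary variant, quadrature rules [8].

**Informal Theorem 1.2.** *Suppose the noise has norm at most $\epsilon$. Up to logarithmic factors, each fixed moment of the computed spectral measure has error at most $\epsilon^{1-\theta}$, and the second moment can have an error this large. If the weights are computed from the middle basis vector instead of $\varphi_0$, the error is $\mathcal O(\epsilon)$.*

At the standard time step, this change improves the worst-case error from about $\sqrt\epsilon$ to $\epsilon$ with no new measurements. Neither theorem assumes a spectral gap, an initial overlap, or well-conditioned Ritz values.

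Section 2 proves the upper bounds with explicit constants, and section 3 proves their sharpness. Section 4 treats the spectral measure. Section 5 covers the unitary variant of QSD and shows that (1.1) does require a lower cutoff on the eigenvalues.

## 2. Analysis of the Discarded Directions

The main theorem is nonasymptotic and bounds whole blocks of $H$.

**Theorem 2.1.** *Let $0<\epsilon\le1$ and suppose that*
$$\alpha:=\frac\theta2+\frac{\log(16n^3/\epsilon)}{2n}<\frac12.$$
*Put $\mu:=\frac{3\pi}{4\Delta t}\max\bigl(2,\frac1{1-2\alpha}\bigr)$. Then, for all $\epsilon\le s\le t$,*
$$\|P_sHP_t\|\le\mu\,s^{1-\alpha}t^\alpha,\qquad \|(S+sI)^{-1}HP_t\|\le\mu\,(t/s)^\alpha.\tag{2.1}$$
*In particular, (1.1) holds whenever $\lambda_i,\lambda_j\ge\epsilon$.*

The exponent approaches $\theta/2$ once $n\gg\log(1/\epsilon)$. Since $\|S\|\le n$, only ratios $t/s\le n/\epsilon$ matter. Thus, for $n\ge\log^2(1/\epsilon)$, replacing $\alpha$ by $\theta/2$ costs a bounded factor. Centering the spectrum is only a convenience: shifting $\widehat H$ by $c$ adds $cS$ to $H$ and at most $|c|$ to $\mu$.

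From now on we rescale so that $\Delta t=1$, and set $\tau:=\pi\theta$. Let $\nu$ be the spectral measure of $\varphi_0$, a probability measure on $[-\tau,\tau]$. Identify $q\in\mathbb C^n$ with $q(z)=\sum_jq_jz^j\in\mathcal P_{n-1}$. Then
$$p^*q=\int\bar pq\,d\sigma,\qquad p^*Sq=\int\bar pq\,d\nu,\qquad p^*Hq=\int x\,\bar pq\,d\nu.$$
We allow any probability measure $\nu$. By Carathéodory's theorem, the pair and any finite list of moments are reproduced by a finitely supported measure, hence by a matrix $\widehat H$.

For a bounded function $h$ on the circle, $\|h\|$ is its $L^2(\sigma)$ norm, and
$$\|h\|_s^2:=\int|h|^2\,(d\nu+s\,d\sigma),\qquad D_s(h):=\min_{g\in\mathcal P_{n-1}}\|h-g\|_s.$$
We shall bound $D_s(hq)$ in terms of $\|q\|_t$, first when $h$ is a simple pole and then when $h$ is a superposition of poles equal to $x$ on $[-\tau,\tau]$.

### 2.1. A differential inequality

For $|w|<1$, let $\wp_w(z)=(1-|w|^2)/|z-w|^2$ be the Poisson kernel. For $s>0$, define the Christoffel function
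$$M_w(s):=\min\Bigl\{\int|\phi|^2\,\wp_w\,(d\nu+s\,d\sigma):\ \phi\in\mathcal P_n,\ \phi(w)=1\Bigr\}.$$

**Lemma 2.2.** *Let $\nu$ be any probability measure on the circle, and let $s,t>0$.*

*(a) If $q\in\mathcal P_{n-1}$ and $h$ is $1/(z-w)$ or its complex conjugate, then*
$$D_s(hq)\le\frac{\|q\|_t}{1-|w|^2}\sqrt{\frac{M_w(s)}{M_w(t)}}.$$

*(b) If $\chi\ge0$ is a trigonometric polynomial of degree at most $n$, then*
$$1-\frac{sM_w'(s)}{M_w(s)}\le\int(1-\sqrt\chi)^2\,\wp_w\,d\sigma+\frac1s\int\chi\,\wp_w\,d\nu.\tag{2.2}$$

*Proof.* Let $\phi$ attain $M:=M_w(s)$.

(a) The function $(q-q(w)\phi)/(z-w)$ lies in $\mathcal P_{n-1}$. Hence
$$D_s\bigl(q/(z-w)\bigr)^2\le|q(w)|^2M/(1-|w|^2).$$
Testing the definition of $M_w(t)$ with a multiple of $(1-\bar wz)q$ gives
$$(1-|w|^2)\,|q(w)|^2M_w(t)\le\|q\|_t^2.$$
Together these prove the first case. The second follows because $u\mapsto z^{n-1}\bar u$ preserves $\mathcal P_{n-1}$ and every norm $\|\cdot\|_s$.

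(b) Write $d\nu'=\wp_w(d\nu+s\,d\sigma)$. Minimality of $\phi$ means that
$$\int g\bar\phi\,d\nu'=Mg(w)\quad\text{for all }g\in\mathcal P_n.\tag{2.3}$$
We first derive a version of the Bernstein–Szegő identity [12, §1.7].

Suppose $\phi=(z-a)g$. Then
$$(w-a)(1-\bar wz)g=(1-|w|^2)\phi-(1-a\bar w)(z-w)g.$$
The terms on the right are $\nu'$-orthogonal by (2.3), and $|1-\bar wz|=|z-w|$ on the circle. Taking norms gives $|w-a|>|1-a\bar w|$, that is, $|a|>1$. So $\phi$ has no zeros in the closed disk.

Consequently $\phi^\#(z):=z^n\overline{\phi(1/\bar z)}$ has degree $n$ and is coprime to $\phi$. We may therefore write $z^n\chi=g_1\phi^\#+g_2\phi$ with $g_1,g_2\in\mathcal P_n$. On the circle, this expresses $\chi$ as $g_1\bar\phi$ plus the conjugate of $g_2^\#\bar\phi$. For $g\in\mathcal P_n$, the Poisson formula gives $\int g\bar\phi\,|\phi|^{-2}\wp_w\,d\sigma=g(w)$. Comparing with (2.3), we obtain
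$$\int\chi\,d\nu'=M\int\frac{\chi}{|\phi|^2}\,\wp_w\,d\sigma.\tag{2.4}$$

The minimizer depends smoothly on $s$, so stationarity gives $M_w'(s)=\int|\phi|^2\wp_w\,d\sigma$. Now integrate the inequality
$$2\sqrt\chi\le\frac{s|\phi|^2}M+\frac{M\chi}{s|\phi|^2}$$
against $\wp_w\,d\sigma$ and use (2.4). The result is
$$2\int\sqrt\chi\,\wp_w\,d\sigma\le\frac{sM_w'(s)}{M}+\int\chi\,\wp_w\,d\sigma+\frac1s\int\chi\,\wp_w\,d\nu.$$
Since $\int\wp_w\,d\sigma=1$, this is (2.2). ∎

### 2.2. Where does the exponent come from?

If $\chi$ could be the indicator of the complement of $[-\tau,\tau]$, the right side of (2.2) would be the harmonic measure of that arc. At $w=0$ this equals $\theta$. A Chebyshev filter, like the one in [5, §3.1], comes close.

Under the hypotheses of Theorem 2.1, set
$$\xi:=\max(\pi/2,\,2\pi\alpha),\qquad A:=\frac{\pi^2}{4(\pi-\xi)}.$$
Then $\xi\le A$ and $\mu=3A$.

**Lemma 2.3.** *If $w=re^{\pm i\xi}$ with $0\le r<1$, and $\epsilon\le s\le t$, then $M_w(s)/M_w(t)\le(s/t)^{1-2\alpha}$.*

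*Proof.* Put $\gamma=\log(16n^3/\epsilon)/n$ and $a=\tau+2\gamma$. Then $2\alpha=\theta+\gamma$, $\pi/n\le\gamma<1$, and $a\le\xi$.

With $T_n$ the Chebyshev polynomial, let
$$\kappa(x)=T_n\bigl(\cos(x/2)/\cos(\gamma/2)\bigr)^2.$$
This is a nonnegative trigonometric polynomial of degree $n$. It is at most $1$ for $\gamma\le|x|\le\pi$, and $\kappa(0)\ge\cosh^2(n\gamma/2)\ge4n^3/\epsilon$. Fejér–Riesz factorization and Cauchy–Schwarz give $\kappa(0)\le(n+1)\int\kappa\,d\sigma$. After normalization, the mass of $\kappa$ outside $[-\gamma,\gamma]$ is thus at most $\delta:=(n+1)\epsilon/(4n^3)$.

Let $\chi$ be the convolution of the normalized kernel with the indicator of $\{\tau+\gamma\le|x|\le\pi\}$. Then $0\le\chi\le1$, with $\chi\le\delta$ on $[-\tau,\tau]$ and $\chi\ge1-\delta$ outside $[-a,a]$. The arc $[-\tau,\tau]$ is at angular distance at least $\gamma$ from $\pm\xi$, so $\wp_w\le1/\sin\gamma\le n$ on it. For $s\ge\epsilon$, the right side of (2.2) is therefore at most
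$$\omega+\delta^2+\frac{n\delta}\epsilon\le\omega+\frac1n,\qquad\text{where }\omega:=\int_{|x|\le a}\wp_w\,d\sigma.$$

Integrating the Fourier series of $\wp_w$ gives
$$\pi\omega=a+\arctan\frac{r\sin(\xi+a)}{1-r\cos(\xi+a)}-\arctan\frac{r\sin(\xi-a)}{1-r\cos(\xi-a)}.$$
On cross-multiplying, the first fraction is at most the second provided $\cos\xi\le r\cos a$. This holds because $\cos\xi\le\min(0,\cos a)$. Hence $\omega\le a/\pi$, and
$$1-\frac{sM_w'(s)}{M_w(s)}\le\theta+\frac{3\gamma}\pi\le2\alpha\qquad(s\ge\epsilon).$$
Integrating with respect to $\log s$ finishes the proof. ∎

Let $f$ be the continuous $2\pi$-periodic function that equals $x$ on $[-\xi,\xi]$ and is affine on $[\xi,2\pi-\xi]$. Then $|f|\le\xi$, and $f=x$ on the support of $\nu$.

**Proposition 2.4.** *For $q\in\mathcal P_{n-1}$ and $\epsilon\le s\le t$,*
$$D_s(fq)\le A\,(s/t)^{1/2-\alpha}\|q\|_t.$$

*Proof.* The Fourier series of $f$ and the formula $k^{-2}=\int_0^1r^{k-1}\log(1/r)\,dr$ give
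$$
\begin{aligned}
(\pi-\xi)f&=\sum_{k\ge1}\frac{\cos k(x-\xi)-\cos k(x+\xi)}{k^2}\\
&=\operatorname{Re}\int_0^1\Bigl(\frac{e^{i\xi}}{z-re^{i\xi}}-\frac{e^{-i\xi}}{z-re^{-i\xi}}\Bigr)\log\frac1r\,dr.
\end{aligned}
$$
The integral converges uniformly on the circle. Since $D_s$ is a seminorm, Lemmas 2.2(a) and 2.3 yield
$$D_s(fq)\le\frac2{\pi-\xi}\,(s/t)^{1/2-\alpha}\|q\|_t\int_0^1\frac{\log(1/r)}{1-r^2}\,dr.$$
The last integral equals $\pi^2/8$. ∎

### 2.3. Main result

*Proof of Theorem 2.1.* Let $q$ be a unit vector in the range of $P_t$, so that $\|q\|_t^2\le2t$. By Proposition 2.4, $fq=g+h$ with $g\in\mathcal P_{n-1}$ and $\|h\|_s\le\sqrt2As^{1/2-\alpha}t^\alpha$. For any $p\in\mathbb C^n$,
$$p^*Hq=(Sp)^*g+\int\bar ph\,d\nu,\qquad\|g\|\le A+\|h\|.$$
By Cauchy–Schwarz,
$$|p^*Hq|\le A\|Sp\|+\bigl(p^*Sp+\|Sp\|^2/s\bigr)^{1/2}\|h\|_s.$$
If $p$ is a unit vector in the range of $P_s$, the right side is at most $As+2As^{1-\alpha}t^\alpha$. If $p=(S+sI)^{-1}p'$ with $\|p'\|=1$, it is at most $A+\sqrt2A(t/s)^\alpha$. Both bounds in (2.1) follow. ∎

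**Corollary 2.5.** *Under the hypotheses of Theorem 2.1,*
$$\|H-\Pi H\Pi\|\le2\mu\,\epsilon^{1-\alpha}\|S\|^\alpha.\tag{2.5}$$
*Suppose also that $\|\widetilde S-S\|\le\eta<\rho\epsilon$ and that $\lambda_{m+1}+\eta\le\epsilon<(1+\rho)\epsilon\le\lambda_m$ for some $m$. Then*
$$\|\widetilde\Pi H\widetilde\Pi-\Pi H\Pi\|\le2\mu\,(1+4/\rho)\,(\|S\|/\epsilon)^\alpha\,\eta.\tag{2.6}$$

For QSD pairs, (2.6) replaces [5, Thm. 2.5]. It dispenses with both the hypothesis (1.1) and the factor $n^3$.

*Proof.* Write $H-\Pi H\Pi=P_\epsilon H+\Pi HP_\epsilon$ and apply (2.1) with $t=\|S\|\ge1$. This gives (2.5).

The left side of (2.6) is at most
$$2\|H(\widetilde\Pi-\Pi)\|\le2\,\|H(S+\epsilon I)^{-1}\|\,\|(S+\epsilon I)(\widetilde\Pi-\Pi)\|.$$
The first norm on the right is bounded by (2.1). Weyl's inequality shows that $\Pi$ and $\widetilde\Pi$ have equal rank. The Davis–Kahan theorem [3] then gives $\|P_\epsilon\widetilde\Pi\|=\|\Pi\widetilde P_\epsilon\|\le\eta/(\rho\epsilon)$. Finally,
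$$(S+\epsilon I)(\widetilde\Pi-\Pi)=(S+\epsilon I)P_\epsilon\widetilde\Pi-\Pi\widetilde P_\epsilon(\widetilde S+\epsilon I)+\Pi(\widetilde S-S)\widetilde P_\epsilon.$$
The three terms have norms at most $2\eta/\rho$, $2\eta/\rho$, and $\eta$. ∎

## 3. Sharpness of the Exponent

In this section and the next we assume
$$\theta\in(0,1)\text{ is fixed},\qquad L:=\log(1/\epsilon)\text{ is sufficiently large},\qquad n\ge L^2.\tag{3.1}$$
The required size of $L$ and the constants $C$ depend only on $\theta$. Put $\beta=(1-\theta)/2$.

Apply Proposition 2.4 with $\epsilon^2$ in place of $\epsilon$. The corresponding $\alpha$ is $\theta/2+\mathcal O(1/L)$, so
$$D_s(fq)\le C(s/t)^\beta\|q\|_t\qquad(q\in\mathcal P_{n-1},\ \epsilon^2\le s\le t\le1).\tag{3.2}$$

**Theorem 3.1.** *Assume (3.1) and let $\nu$ be uniform on $[-\tau,\tau]$, so that $\|S\|\le1/\theta$. Then:*

*(a) $\|H-\Pi H\Pi\|\ge\epsilon^{1-\theta/2}L^{-C}$.*

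*(b) There are eigenvalues $\lambda_i,\lambda_j>\epsilon$ with $\lambda_j\le\epsilon L^C$ and $|v_i^*Hv_j|\ge\epsilon^{1-\theta/2}L^{-C}/n$.*

*(c) If $\epsilon$ is not an eigenvalue of $S$, there is a Hermitian $Z$ of norm one such that $\widetilde S=S+\eta Z$ satisfies*
$$\|\widetilde\Pi H\widetilde\Pi-\Pi H\Pi\|\ge\eta\,\epsilon^{-\theta/2}L^{-C}$$
*for all sufficiently small $\eta>0$.*

Take $n=\lceil L^2\rceil$. By (b), any exponent below $\theta/2$ in (1.1) forces $\mu\ge e^{c\sqrt n}$ for some $c>0$, even on the retained eigenvalues. The growth in (c) is not caused by a small gap, since increasing $\epsilon$ by a factor of at most two makes $1/\rho=\mathcal O(L^2)$ by the pigeonhole principle.

Because $\Delta E$ is only an upper bound on the spectral range, these examples also rule out every exponent below $1/2$ when $\theta\ge1$.

*Proof.* Let $K:\mathbb C^n\to L^2(\nu)$ send a vector to its polynomial, so that $S=K^*K$. Let $Q_\lambda$ be the spectral projector of $KK^*$ for $[0,\lambda]$. We estimate
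$$F(\lambda):=\|Q_\lambda x\|_0^2$$
from both sides.

*Upper bound.* Every $g\in\mathcal P_{n-1}$ satisfies $\|Q_\lambda g\|_0\le\sqrt\lambda\|g\|$. Taking $g$ to be the best approximation to a bounded function $h$ gives
$$\|Q_\lambda h\|_0\le2D_\lambda(h)+\sqrt\lambda\|h\|.\tag{3.3}$$
Use $h=f$ and (3.2) with $q=1$ and $t=1$. Since also $F\le\pi^2$, we get
$$F(\lambda)\le C\lambda^{1-\theta}\qquad(\lambda\ge\epsilon^2).\tag{3.4}$$

*Lower bound.* The spectral theorem and an integration by parts give
$$\Phi(s):=\min_{g\in\mathcal P_{n-1}}\bigl(\|x-g\|_0^2+s\|g\|^2\bigr)=\int_0^\infty\frac{sF(u)}{(u+s)^2}\,du.$$
By (3.4),
$$\Phi(s)\le F(\lambda)+Cs\lambda^{-\theta}\qquad(\lambda\ge\epsilon^2).\tag{3.5}$$

For $s<1$, let $\Omega$ be the outer function with $\Omega(0)>0$ whose modulus is $1$ on $[-\tau,\tau]$ and $\sqrt s$ on the rest of the circle. By symmetry it is positive on $(-1,1)$. Since $\wp_{-r}\ge1-2r$, the arc has harmonic measure at least $\theta-2r$ at $-r$. Thus $\Omega(-r)\ge s^{\beta+r}$.

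Next, $\int xz^{k+1}d\sigma=i(-1)^k/(k+1)$ for $k\ge0$, and $\int gz\Omega\,d\sigma=0$ for every polynomial $g$. Therefore
$$\Bigl|\int(x-g)\,z\,\Omega\,d\sigma\Bigr|=\int_0^1\Omega(-r)\,dr\ge\frac{(1-s)s^\beta}{\log(1/s)}.$$
Splitting the circle into the arc and its complement bounds the left side by $\|x-g\|_0+\sqrt s\,(\pi+\|g\|)$. As $\beta<1/2$, all sufficiently small $s$ satisfy
$$\Phi(s)\ge\frac{s^{1-\theta}}{4\log^2(1/s)}.$$

Let $\epsilon\le\lambda\le\sqrt\epsilon$ and choose $s=\lambda L^{-3/\theta}$. Then $\Phi(s)\ge s^{1-\theta}/(16L^2)$, while the last term of (3.5) equals $Cs^{1-\theta}L^{-3}$. Hence
$$F(\lambda)\ge s^{1-\theta}L^{-3}=\lambda^{1-\theta}L^{-3/\theta}.\tag{3.6}$$

*Localization.* Put $b=4/(\theta(1-\theta))$ and $W=P_\lambda-P_{\lambda L^{-b}}$. By (3.4) and (3.6),
$$\sum_{\lambda L^{-b}<\lambda_j\le\lambda}\frac{|v_j^*He_0|^2}{\lambda_j}=F(\lambda)-F(\lambda L^{-b})\ge\lambda^{1-\theta}L^{-b}.$$
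So $\|WHe_0\|\ge\lambda^{1-\theta/2}L^{-b}$. The choice $\lambda=\epsilon$ proves (a).

Now take $\lambda=\epsilon L^b$. Cauchy–Schwarz gives $\|WHP_\epsilon\|\le\pi\sqrt{\lambda\epsilon}$, which is of lower order. Thus
$$\|WH\Pi\|\ge\tfrac12\epsilon^{1-\theta/2}L^{-b},$$
and (b) follows by selecting the largest entry in the eigenbasis of $S$.

For (c), let $v$ be a unit eigenvector with eigenvalue $\lambda_*<\epsilon$, which exists by (a). Let $u$ be a unit vector in the range of $W$, and put $Z=uv^*+vu^*$. First-order perturbation theory gives
$$v^*\frac{d}{d\eta}\bigl(\widetilde\Pi H\widetilde\Pi\bigr)\Big|_{\eta=0}=u^*\sum_{\epsilon<\lambda_j\le\lambda}\frac{v_jv_j^*}{\lambda_j-\lambda_*}\,H\Pi.$$
For the best $u$, this has norm at least $\|WH\Pi\|/\lambda$, which proves (c). ∎

## 4. The Computed Spectral Measure

Let $\widetilde E_j$ be the eigenvalues of the noisy thresholded pair. Let $c_j$ be corresponding $\widetilde S$-orthonormal eigenvectors in the range of $\widetilde\Pi$. The computed weight of $\widetilde E_j$ in the state $\varphi_\ell$ is $|c_j^*\widetilde Se_\ell|^2$.

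All the states $\varphi_\ell$ have the same spectral measure $\nu$. Hence, for every $\ell$,
$$\widetilde m_k^{(\ell)}:=\sum_j|c_j^*\widetilde Se_\ell|^2\,\widetilde E_j^{\,k}\quad\text{estimates}\quad m_k:=\int x^k\,d\nu.$$
These estimates are not equally accurate.

**Theorem 4.1.** *Assume (3.1), and let $\|\widetilde H-H\|\le\epsilon$ and $\|\widetilde S-S\|\le\epsilon$. For each $k\ge1$ there is a constant $C_k$, depending only on $k$ and $\theta$, such that:*

*(a) $|\widetilde m_k^{(0)}-m_k|\le C_kL^{2k}\epsilon^{1-\theta}$.*

*(b) $|\widetilde m_k^{(\ell)}-m_k|\le C_k\epsilon$ for $\ell=\lfloor(n-1)/2\rfloor$.*

*(c) If $\nu$ is uniform on $[-\tau,\tau]$ and there is no noise, then $m_2-\widetilde m_2^{(0)}\ge\epsilon^{1-\theta}L^{-C}$.*

The reason is that $i\widehat H\varphi_\ell$ is a time derivative. In the middle of the time grid it has a stable centered difference formula. At the end of the grid it must be extrapolated from one side.

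The following lemma is a noisy version of the familiar principle that Galerkin methods square the approximation error.

**Lemma 4.2.** *In the setting of Theorem 4.1, fix $\ell$ and $\delta\ge\sqrt\epsilon$. Suppose that $g_1,\dots,g_k\in\mathcal P_{n-1}$ satisfy*
$$\|x^az^\ell-g_a\|_0+\sqrt\epsilon\,\|g_a\|\le\delta\qquad(1\le a\le k).$$
*Then $|\widetilde m_k^{(\ell)}-m_k|\le C_k\delta^2$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. Give the range of $\widetilde\Pi$ the inner product $[y,y']=y^*\widetilde Sy'$. On this space, $\epsilon\|y\|^2\le[y,y]$ and $\|y\|_0^2\le2[y,y]$. The self-adjoint operator $J$ defined by $[y,Jy']=y^*\widetilde Hy'$ therefore has norm at most $2\pi+1$.

Put $g_0=z^\ell$ and
$$h_a=x^az^\ell,\qquad y_a=\widetilde\Pi g_a,\qquad b_a=y_a-h_a,\qquad r_a=Jy_a-y_{a+1}.$$
Then $\widetilde m_k^{(\ell)}=[y_0,J^ky_0]$. Since $\|\widetilde P_\epsilon g_a\|_0^2\le2\epsilon\|g_a\|^2$, we have $\|b_a\|_0=\mathcal O(\delta)$. For $y$ in the range of $\widetilde\Pi$,
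$$[y,r_a]=\langle y,xb_a-b_{a+1}\rangle+\mathcal O(\delta\sqrt\epsilon\,\|y\|).\tag{4.1}$$
Taking $y=r_a$ shows that $[r_a,r_a]=\mathcal O(\delta^2)$.

Apply the identity $J^jy_0=y_j+\sum_{a<j}J^{j-1-a}r_a$ twice to obtain
$$\widetilde m_k^{(\ell)}=[y_0,y_k]+\sum_{a<k}[J^{k-1-a}y_0,r_a]=[y_0,y_k]+\sum_{a<k}[y_{k-1-a},r_a]+\mathcal O(\delta^2).$$
By (4.1), the $a$th term of the last sum is
$$\langle h_{k-a},b_a\rangle-\langle h_{k-1-a},b_{a+1}\rangle+\mathcal O(\delta^2),$$
so the sum telescopes. Also
$$[y_0,y_k]=g_0^*\widetilde Sy_k=m_k+\langle h_0,b_k\rangle+\mathcal O(\delta^2).$$
Therefore
$$\widetilde m_k^{(\ell)}-m_k=\langle h_k,b_0\rangle+\mathcal O(\delta^2)=y_k^*Sb_0+\mathcal O(\delta^2).$$
Finally, $b_0=-\widetilde P_\epsilon g_0$. Hence $y_k^*\widetilde Sb_0=0$ and $|y_k^*Sb_0|\le\epsilon\|y_k\|\le\delta^2$. ∎

*Proof of Theorem 4.1.* (a) We show by induction on $a$ that
$$D_s(f^a)\le C_aL^as^\beta\qquad(\epsilon\le s\le1),\tag{4.2}$$
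using the dyadic decomposition of real interpolation theory [1]. The case $a=0$ is trivial.

Let $s_i=2^is$ for $0\le i\le N$, where $1/2<s_N\le1$ and so $N=\mathcal O(L)$. Let $p_i$ attain $D_{s_i}(f^a)$, and write
$$f^a=(f^a-p_0)+\sum_{i<N}(p_i-p_{i+1})+p_N.$$
By the induction hypothesis, $\|p_i-p_{i+1}\|_{s_i}\le3C_aL^as_i^\beta$. Moreover $\|p_N\|_{s_N}\le\|f^a\|_{s_N}\le2\pi^a$.

Multiply the decomposition by $f$. Bound the first term using $|f|\le\pi$, and each other term using (3.2) with $t=s_i$. Each of the $\mathcal O(L)$ terms contributes $\mathcal O(L^as^\beta)$ to $D_s(f^{a+1})$. This proves (4.2). Lemma 4.2 now applies with $\delta=C_kL^k\epsilon^\beta$.

(b) Fix a cutoff function $\psi$ of Gevrey class $3/2$ that equals $1$ on $[-\tau,\tau]$ and is supported in $(-\pi,\pi)$. The $j$th Fourier coefficient of $x^a\psi$ is $\mathcal O(e^{-c|j|^{2/3}})$ for some $c>0$.

Let $g_a$ be $z^\ell$ times the Fourier sum of $x^a\psi$ of degree $\ell$. Then $g_a\in\mathcal P_{n-1}$ and $\|g_a\|=\mathcal O(1)$. Since $\ell\ge L^2/3$,
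$$\|x^az^\ell-g_a\|_0=\mathcal O(e^{-c'L^{4/3}})=\mathcal O(\sqrt\epsilon).$$
Lemma 4.2 applies with $\delta=C_k\sqrt\epsilon$.

(c) Use the notation of section 3, with $Q=Q_\epsilon$ and $R=I-Q$. Let $u$ be the image under $Q$ of the constant function $1$, so that $\|u\|_0\le\sqrt\epsilon$. Without noise, $K$ identifies $J$ with the compression of multiplication by $x$ to the range of $R$. Hence
$$\widetilde m_2^{(0)}=\|Rx-R(xu)\|_0^2=m_2-F(\epsilon)-2\operatorname{Re}\langle Rx,xu\rangle+\mathcal O(\epsilon).$$
By (3.3) and (4.2),
$$|\langle Rx,xu\rangle|=|\langle Q(x^2-x\,Qx),u\rangle|\le CL^2\epsilon^{1-\theta/2}.$$
This is negligible compared with the lower bound (3.6) on $F(\epsilon)$. ∎

## 5. Additional Results and Discussions

### 5.1. An exponent that can be read from the overlap matrix

Some QSD methods project the propagator instead of the Hamiltonian [9], replacing $H$ by $U_{jk}=\varphi_j^*\varphi_{k+1}$. For these, one can take the exponent to be half the fraction of directions retained, counted by the smoothed rank
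$$d(s):=\sum_j\frac{\lambda_j}{\lambda_j+s}.$$

**Theorem 5.1.** *For every Hamiltonian, every time step, and all $0<s\le t$,*
$$\|P_sUP_t\|\le3\,s^{1-\alpha}t^\alpha\qquad\text{with }\alpha=\frac{d(s)}{2n}.$$

*Proof.* Regard $\nu$ as a measure on the circle. Put $F_j=s/(\lambda_j+s)$ and $\chi=\frac1n\sum_jF_j^2|v_j(z)|^2$. On the circle $\sum_j|v_j(z)|^2=n$, so Jensen's inequality gives $\sqrt\chi\ge\frac1n\sum_jF_j|v_j(z)|^2$. Thus
$$\int\sqrt\chi\,d\sigma\ge\frac1n\sum_jF_j=\int\chi\,\Bigl(d\sigma+\frac{d\nu}s\Bigr).$$
Lemma 2.2(b) with $w=0$ yields $sM_0'(s)/M_0(s)\ge1-d(s)/n$. As $d$ is decreasing, integration gives $M_0(s)/M_0(t)\le(s/t)^{1-2\alpha}$.

Since $z$ is the conjugate of $1/z$, Lemma 2.2(a) gives $D_s(zq)\le(s/t)^{1/2-\alpha}\|q\|_t$. Now repeat the proof of Theorem 2.1 with $f=z$ and $A=1$. ∎

### 5.2. The smallest eigenvalues

For fixed $\alpha\in(\theta/2,1/2)$ and large $n$, Theorem 2.1 proves (1.1) for all eigenvalues above $e^{-cn}$, with $c>0$ depending on $\alpha$ and $\theta$. Some cutoff is necessary.

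**Proposition 5.2.** *Fix $\theta\in(0,1)$ and $\alpha<1/2$. Suppose (1.1) holds with constant $\mu_n$ for all $n\times n$ QSD pairs and all indices. Then $\mu_n$ grows faster than every power of $n$.*

*Proof.* Fix $k\ge2$ and write $y=\tan(x/2)$. Choose distinct $x_1,\dots,x_k\in(0,\tau]$ so that no polynomial of degree at most $k-2$ interpolates $\arctan$ at the corresponding points $y_b$. For $n>k$, consider the space $\mathcal N$ of polynomials
$$q=(z-1)^{n-k}(z+1)^{k-1}g(y),\qquad g(y)=\sum_{l<k}g_ly^l.$$
Let $\nu_1$ be the measure on $\{x_b\}$ for which $\int|q|^2d\nu_1=\sum_b|g(y_b)|^2$, and let $(H_1,S_1)$ be its pair.

Substituting $y=\sqrt n\,u$ shows that $\|q\|^2$ is proportional to
$$\int_{\mathbb R}u^{-2k}\Bigl(1+\frac1{nu^2}\Bigr)^{-n}|g(\sqrt n\,u)|^2\,du.$$
The weight lies between $u^{-2k}e^{-1/u^2}$ and $(u^2+1/k)^{-k}$. The integral is therefore comparable to $\sum_ln^l|g_l|^2$, uniformly in $n$. By Courant–Fischer, the eigenvalues $\kappa_0\ge\dots\ge\kappa_{k-1}$ of $S_1$ compressed to $\mathcal N$ satisfy $\kappa_a\asymp\kappa_0n^{-a}$. In particular, they are simple for large $n$.

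Let $q_a$ be corresponding unit eigenvectors. The polynomials $g$ belonging to $q_a/\sqrt{\kappa_a}$ are orthonormal on $\{y_b\}$, and the $a$th satisfies $\sum_ln^l|g_l|^2=\mathcal O(n^a)$. Up to phases, they thus converge to the orthonormal polynomials of degree $a$ on these nodes. By the choice of nodes,
$$\frac{|q_0^*H_1q_{k-1}|}{\sqrt{\kappa_0\kappa_{k-1}}}\longrightarrow c>0\qquad(n\to\infty).\tag{5.1}$$

Now fix a large $n$. Let $\nu_0$ have $n-k$ distinct atoms near $x=0$, and apply (1.1) to $\nu_0+\zeta\nu_1$. Normalizing this measure does not affect (1.1). Both matrices of $\nu_0$ annihilate the $k$-dimensional space $\mathcal N'$ of polynomials vanishing at its atoms.

As $\zeta\to0$, the $k$ smallest eigenvalues of the overlap matrix are $\zeta\kappa_a'+\mathcal O(\zeta^2)$, with eigenvectors $q_a'+\mathcal O(\zeta)$. Here primes refer to the compression of $S_1$ to $\mathcal N'$. Divide (1.1) by $\zeta$ and let $\zeta\to0$. Then let the atoms tend to $0$, so that $\mathcal N'\to\mathcal N$. We obtain
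$$|q_0^*H_1q_{k-1}|\le\mu_n\,\kappa_{k-1}^{1-\alpha}\kappa_0^\alpha.$$
With (5.1), this gives $\mu_n\ge c'n^{(k-1)(1/2-\alpha)}$ for large $n$. As $k$ was arbitrary, the claim follows. ∎

## 6. Conclusions

When $\Delta t\,\Delta E<2\pi$ and $n\ge\log^2(1/\epsilon)$, the number $\alpha=\Delta t\,\Delta E/(4\pi)$ governs the worst case of four quantities:

1. the part of $H$ that thresholding removes;
2. the decay of the entries of $H$ in the retained eigenbasis of $S$;
3. the sensitivity of the thresholded Hamiltonian to Hermitian noise in $S$;
4. the error in the second spectral moment computed from $\varphi_0$.

The last of these losses is avoidable, since taking the weights from the middle basis vector restores linear accuracy.

Two limitations remain. First, the experiments in [5] use other time steps, and they reach eigenvalues for which $\log(1/\lambda)$ is comparable to $n$. Our theorem derives the value $1/4$ at the standard time step, but it does not predict those particular plots, and the optimal exponent in that intermediate regime is open. Second, our lower bounds concern the thresholded matrices and the spectral measure, and the example of Theorem 3.1 has no spectral gap. They place no limit on the accuracy of an isolated ground-state energy.
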